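# NASH EQUILIBRIUM PROBLEMS ON TRANSPORT NETWORKS: A CRITICAL TIME HORIZON, APPROXIMATE EQUILIBRIA, AND NONEXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop, jointly convex Nash equilibrium problems with bounded boundary controls are studied for linear transport equations on networks, without viscosity or lower-order terms. The objectives and shared constraints involve the boundary flows, and neither compactness nor monotonicity is assumed. For constant speeds, a subtractive algorithm applied to the travel times yields a critical horizon $T^*$, which is infinite exactly when the travel times are commensurate. If $T<T^*$, every feasible game has a variational equilibrium. If $T>T^*$, some strongly convex two-player tracking game with these travel times has no Nash equilibrium, and this persists under small uniform perturbations of its matrices and targets. For piecewise constant speeds, under a Slater condition, $\varepsilon$-equilibria exist for every horizon and every $\varepsilon>0$. In contrast, there are tracking games with smooth data, and with speeds arbitrarily close to one constant, whose Nikaido–Isoda gap is bounded away from zero.

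**Key words.** generalized Nash equilibrium problem, variational equilibrium, Nikaido–Isoda function, transport network, boundary control, irrational rotation, monotone expander

**AMS subject classifications.** 49J, 91A, 35L, 37A

## 1. Introduction.

Firms that share a gas pipeline system influence one another through a hyperbolic partial differential equation (PDE). Hintermüller, Surowiec, and Kämmler [16] developed a theory of PDE-constrained generalized Nash equilibrium problems (GNEPs) and applied it to such a market. Their existence theorem requires the state-dependent part of each objective to be completely continuous, and their market model uses a transport equation with added viscosity. They report similar numerical results for smaller viscosities. This raises the question of whether the smoothing is only a technical device. Does a convex game governed by transport itself have an equilibrium, or at least an approximate one?

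Later work leaves this question open. The existence theory in [18] assumes weak lower semicontinuity of the Nikaido–Isoda function in its first argument. In [12], equilibria are computed explicitly for particular games on networks of strings. Bongarti and Hintermüller [2] identify the lack of compactness as the obstacle for hyperbolic GNEPs, and they work with control-to-state maps that are weak-to-strong continuous. However, the map from the inflow of a pipe to its outflow is a time shift, and the iterates of a best response map can carry oscillations of any frequency.

We answer the question for linear transport networks without lower-order terms. The controls satisfy box constraints, the objectives are convex integral functionals of the boundary flows, and the shared constraints are pointwise linear inequalities. The answer depends on the travel times.

1. For constant speeds with travel times in a finite set $\mathcal T$, there is an explicit horizon $T^*(\mathcal T)$. Below it, every feasible game has a variational equilibrium (Theorem 3.2). Above it, some two-player tracking game has no Nash equilibrium, and this is stable under small uniform perturbations of the matrices and targets (Theorem 4.4).
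2. For piecewise constant speeds, a Slater condition yields feasible $\varepsilon$-equilibria for every $\varepsilon>0$ and every horizon (Theorem 3.3).
3. For smooth time-dependent speeds, even $\varepsilon$-equilibria can fail to exist (Theorem 4.6). Then no regularization or discretization can drive the equilibrium gap of the original game to zero.

The negative results assert the existence of counterexamples. They do not concern every choice of objectives, and the networks in Theorems 4.4 and 4.6 are large. The phenomenon nevertheless occurs in small models. Example 2.4 has two pipes, three scalar controls, and constant data, and it has an equilibrium if and only if the ratio of its travel times is rational. This also settles the case $T=T^*$ for two travel times. For more travel times we leave that case open.

The closest earlier work concerns Bayesian games. Simon [25] and Hellman [13] found games without measurable equilibria, and Simon and Tomkowicz [26, 27] excluded ex ante approximate equilibria by means of nonamenable semigroup actions. Hellman and Levy [14, 15] obtained exact and approximate existence for smooth and hyperfinite equivalence relations, respectively. Section 3 follows their idea and adds shared constraints. The counterexamples need other mechanisms, since an information structure can be chosen freely, whereas characteristics supply only increasing maps of the time axis. We use a theorem of Oliver on group actions [23] and the monotone expanders of Bourgain and Yehudayoff [3]. Related failures of fixed point theorems are known for random maps [22] and for Lipschitz maps of noncompact convex sets [19]. Arithmetic conditions on lengths are familiar in the controllability of networks [8].

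Section 2 contains the model and the definition of $T^*$. The existence results are proved in section 3 and the nonexistence results in section 4. Section 5 applies the latter to regularized models and mixed strategies.

## 2. Preliminary results.

We first fix the class of games, then give examples, and finally introduce the critical horizon.

### 2.1. General problem setting.

Controls and boundary flows are defined on $[0,T)$ and extended by zero. We write $\|\cdot\|$ for the $L^2$-norm, $|A|$ for Lebesgue measure, and $\Pi$ for the componentwise projection onto $[0,1]$. Step functions have finitely many jumps.

The network has $m$ pipes, each rescaled to $(0,1)$. The state $y=(y_1,\dots,y_m)$ solves

$$
\partial_t y_e+\lambda_e(t)\,\partial_x y_e=0,\qquad y(0,t)=My(1,t)+Bu(t),\qquad y(x,0)=0. \tag{1}
$$

Here $M$ and $B$ are matrices, and $u=(u_1,\dots,u_N)$ collects the controls $u_i\in L^2(0,T;\mathbb R^{n_i})$. Put $Su:=(u,y(1,\cdot))$. Given $u_{-i}$, player $i$ solves

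$$
(\mathrm P_i)\qquad \text{minimize } \mathcal J_i(u):=\int_0^T \ell_i(t,(Su)(t))\,dt\ \text{ over } u_i\quad\text{s.t.}\quad a_i\le u_i\le b_i,\quad GSu\le\psi .
$$

We call this game (P). Let $U_{\rm ad}$ be the set defined by the box constraints, and let $C:=\{u\in U_{\rm ad}\mid GSu\le\psi\}$. The following conditions are always in force.

*Assumption* 2.1.

1. Each $\lambda_e:\mathbb R\to(0,\infty)$ is measurable, and $\lambda_e$ and $1/\lambda_e$ are bounded.
2. The functions $a_i,b_i,\psi$ belong to $L^\infty$, $G$ is a matrix, and $C\neq\emptyset$.
3. Each $\ell_i(t,z)$ is measurable in $t$ and convex in $z$, and $\sup_{|z|\le r}|\ell_i(\cdot,z)|$ is integrable for every $r$.

The characteristic that leaves pipe $e$ at time $t$ entered it at the time $\sigma_e(t)$ determined by $\int_{\sigma_e(t)}^t\lambda_e=1$. Each $\sigma_e$ is an increasing bi-Lipschitz bijection of $\mathbb R$. For a constant speed, $\sigma_e(t)=t-\tau_e$, where $\tau_e=1/\lambda_e$ is the *travel time*.

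We have $y_e(1,t)=y_e(0,\sigma_e(t))$, and $t-\sigma_e(t)$ is bounded away from zero. Repeated substitution in (1) therefore gives

$$
(Su)(t)=\sum_{g\in\mathcal G}A_g\,u(g(t)). \tag{2}
$$

Here $\mathcal G$ is a finite set of compositions of the $\sigma_e$ that includes the identity, and the matrices $A_g$ depend polynomially on $M$ and $B$. Let $\Gamma$ be the countable group generated by the $\sigma_e$.

As in [16], the Nikaido–Isoda function and its gap are

$$
\Psi(u,v):=\sum_{i=1}^N\big[\mathcal J_i(u)-\mathcal J_i(v_i,u_{-i})\big],\qquad \widehat V(u):=\sup_{v\in C}\Psi(u,v).
$$

DEFINITION 2.2. *A point $u\in C$ is an* $\varepsilon$-equilibrium *if $\widehat V(u)\le\varepsilon$, and a* variational equilibrium *if $\widehat V(u)=0$.*

No player can gain more than $\widehat V(u)$ by a feasible deviation. Without the shared constraint, variational and Nash equilibria coincide.

All counterexamples will be *tracking games*. By this we mean that $N=2$, $a_i=0$, $b_i=1$, there is no shared constraint, and

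$$
\mathcal J_i(u)=\tfrac12\|K_iSu-z_i\|^2+\tfrac12\|u_i\|^2
$$

with constant matrices $K_i$ and targets $z_i\in L^2$. For such a game, put $F(u):=(\nabla_{u_i}\mathcal J_i(u))_i$ and let $\mathcal R(u)$ be the pair of best responses to $u$. Strong convexity gives

$$
\widehat V(u)\ge\tfrac12\|u-\mathcal R(u)\|^2\qquad\forall u\in U_{\rm ad}. \tag{3}
$$

### 2.2. Examples.

*Example* 2.3. Set the viscosity to zero in the spot market of [16, section 5.2] and read the outflow condition as a market clearing constraint. A capacity bound inside the pipe amounts to a bound on its inflow, so the model has the form (P). Bounded initial data only shift $\ell_i$ and $\psi$. Wave equations on networks, including the linearized isothermal Euler equations without friction, take the form (1) in Riemann invariants.

*Example* 2.4. Consider two pipes with travel times $\tau_1,\tau_2$, and let $T=\tau_1+\tau_2$. Player 1 controls $w$ and player 2 controls $(p,q)$, all with values in $[0,1]$. The inflows are $y_1(0,\cdot)=p$ and $y_2(0,\cdot)=w$, and

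$$
\begin{aligned}
\mathcal J_1&=\tfrac12\|w-2y_1(1,\cdot)\|^2+\tfrac12\|y_2(1,\cdot)-\tfrac32(p+q)\|^2+\tfrac12\|w\|^2,\\
\mathcal J_2&=\tfrac12\|p+2w-2\|^2+\tfrac12\|q+6w-2\|^2+\tfrac12\|p\|^2+\tfrac12\|q\|^2 .
\end{aligned}
$$

This tracking game is analyzed in section 4.1.

### 2.3. The critical horizon.

For a nonempty finite set $\mathcal T\subset(0,\infty)$, put $\mathcal T_0:=\mathcal T$ and

$$
s_k:=\min\mathcal T_k,\qquad \mathcal T_{k+1}:=\{s_k\}\cup\{\tau-s_k\mid\tau\in\mathcal T_k,\ \tau>s_k\},\qquad T^*(\mathcal T):=\sum_{k\ge0}s_k .
$$

Let $\mathcal E(\mathcal T,T)$ be the equivalence relation on $[0,T)$ generated by the pairs $(t,t+\tau)\in[0,T)^2$ with $\tau\in\mathcal T$. The next lemma is a version of an argument known from periodicity theorems [11] and circle percolation [21].

LEMMA 2.5.

1. *If all ratios of elements of $\mathcal T$ are rational, then $T^*=\infty$. Otherwise $T^*\le\sum_{\tau\in\mathcal T}\tau$, with equality if $\mathcal T$ has two elements.*
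2. *If $T<T^*$, then all classes of $\mathcal E(\mathcal T,T)$ are finite.*
3. *If $T>T^*$, then there are $\alpha,\beta>0$ with $\alpha/\beta\notin\mathbb Q$ and $\alpha+\beta<T$ that have the following property. For each $\omega\in\{\alpha,\beta\}$, a fixed sequence of steps $\pm\tau$, $\tau\in\mathcal T$, leads from $t$ to $t+\omega$ within $[0,T)$ whenever $t,t+\omega\in[0,\alpha+\beta)$.*

*Proof.* All $\mathcal T_k$ generate the same subgroup $\Lambda\subset\mathbb R$. If $\Lambda$ is cyclic, the $s_k$ are bounded away from zero. Otherwise each $\mathcal T_k$ has at least two elements, and the sum of its elements drops by at least $s_k$ in step $k$. For two elements this is Euclid's algorithm, so the sum drops by exactly $s_k$ and tends to zero. This proves part 1.

Put $T_k:=T-s_0-\dots-s_{k-1}$ and $\mathcal E_k:=\mathcal E(\mathcal T_k,T_k)$, and suppose that $T_{k+1}>0$. Define $\pi(t):=t$ for $t<T_{k+1}$ and $\pi(t):=t-s_k$ otherwise. Let $(t,t+\tau)$ be a generating pair of $\mathcal E_k$. Then $t$ and $t':=t+\tau-s_k$ lie in $[0,T_{k+1})$ and are $\mathcal E_{k+1}$-equivalent. The point $\pi(t+\tau)\in[0,T_{k+1})$ equals $t'$ or $t'+s_k$, so it is also equivalent to $\pi(t)=t$. Thus $\pi$ maps each nontrivial $\mathcal E_k$-class at most two-to-one into an $\mathcal E_{k+1}$-class. If $T<T^*$, there is a first $k$ with $T_k\le s_k$. For this $k$ all classes are singletons, and backward induction proves part 2.

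Now let $T>T^*$. A step from $t$ to $t+\tau-s_k$ in $[0,T_{k+1})$ can be replaced by the two steps $t\to t+\tau\to t+\tau-s_k$ in $[0,T_k)$. By induction, each step of length $s_k$ in $[0,T-T^*)$ is realized by a fixed sequence of original steps in $[0,T)$. We have $s_k\to0$, and every rank one subgroup of the finitely generated group $\Lambda$ is discrete. Hence every tail of $(s_k)$ contains two incommensurate terms. Choose them with sum less than $T-T^*$. ∎

## 3. Variational equilibria.

The existence proofs split (P) into finite-dimensional games, one for each class of mutually interacting times.

### 3.1. Existence below the critical horizon.

Let $\mathcal E$ be a Borel equivalence relation on a Borel subset of $[0,T)$ of full measure. Assume that its classes are finite and contained in $\Gamma$-orbits. Put

$$
Z(\mathcal E):=\{t\in[0,T)\mid \exists g\in\mathcal G:\ g(t)\ge0,\ (t,g(t))\notin\mathcal E\}.
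$$

Let $(\mathrm P^{\mathcal E})$ be the game in which, for $t\in Z(\mathcal E)$, the integrands $\ell_i(t,\cdot)$ are replaced by zero and the shared constraint is dropped.

LEMMA 3.1. *The game $(\mathrm P^{\mathcal E})$ has a variational equilibrium.*

*Proof.* The smallest points of the classes form a Borel set $X_0$. Since $\Gamma$ is countable, $X_0$ splits into countably many Borel sets on each of which the class of $s$ is listed without repetition as $h_1(s),\dots,h_k(s)$, with fixed $h_l\in\Gamma$. These maps preserve null sets. Hence controls $u$ correspond to measurable families $\xi(s)=(u(h_l(s)))_l$, $s\in X_0$.

By (2), if $h_l(s)\notin Z(\mathcal E)$, then $(Su)(h_l(s))$ is a linear function of $\xi(s)$ whose coefficients are measurable in $s$. Thus $u$ is feasible for $(\mathrm P^{\mathcal E})$ if and only if $\xi(s)\in C_s$ a.e., where $C_s$ is a compact polytope with measurable data. It is nonempty for almost every $s$ because $C\ne\emptyset$.

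By a change of variables, the $i$th objective is the integral over $X_0$ of

$$
\sum_{l:\ h_l(s)\notin Z(\mathcal E)}h_l'(s)\,\ell_i\big(h_l(s),(Su)(h_l(s))\big),
$$

which is a finite convex function of $\xi(s)$. Let $\Psi_s$ be the Nikaido–Isoda function of the finite-dimensional game with these objectives. Kakutani's theorem, applied as in [24], gives $\xi\in C_s$ with $\Psi_s(\xi,\zeta)\le0$ for all $\zeta\in C_s$.

It suffices to impose this inequality along countably many measurable selections $\zeta_j(s)$ that are dense in $C_s$. The set of solution pairs $(s,\xi)$ is therefore product measurable, and Aumann's theorem provides a measurable selection $\xi(s)$; see [5, Chapter III] for both selection results. Integration of the inequality over $X_0$ proves the assertion. ∎

THEOREM 3.2 (existence of a variational equilibrium). *Suppose that the speeds are constant, the travel times belong to $\mathcal T$, and $T<T^*(\mathcal T)$. Then (P) has a variational equilibrium. For commensurate travel times, this holds for every $T$.*

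*Proof.* The relation $\mathcal E=\mathcal E(\mathcal T,T)$, intersected with the orbit relation of $\Gamma$, has finite classes by Lemma 2.5. If $g\in\mathcal G$ and $g(t)\ge0$, then $g(t)$ is reached from $t$ by steps $-\tau$ within $[0,T)$. Hence $Z(\mathcal E)=\emptyset$, and Lemma 3.1 applies to (P) itself. ∎

### 3.2. Approximate equilibria.

We say that (P) satisfies the *Slater condition* if $GSu^\circ\le\psi-\rho$ componentwise for some $u^\circ\in U_{\rm ad}$ and some constant $\rho>0$. The condition is void if there is no shared constraint.

THEOREM 3.3 (existence of $\varepsilon$-equilibria). *If the speeds are step functions and the Slater condition holds, then (P) has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

*Proof.* The $\sigma_e$ are piecewise affine. Each $\Gamma$-orbit is thus contained in an orbit of the countable group generated by the affine pieces. This group is solvable, hence amenable. By [6], the orbit relation of a nonsingular action of a countable amenable group is, off a null set, an increasing union of Borel equivalence relations with finite classes. Intersect these relations with the orbit relation of $\Gamma$ and restrict them to $[0,T)$. We obtain relations $\mathcal E_k$ for which the sets $Z_k:=Z(\mathcal E_k)$ satisfy $|Z_k|\to0$.

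Let $u^k$ be given by Lemma 3.1. Every $v\in C$ is feasible for $(\mathrm P^{\mathcal E_k})$. The objectives of that game converge to those of (P) uniformly on $U_{\rm ad}$, because $S(U_{\rm ad})$ is bounded in $L^\infty$. Therefore

$$
\limsup_{k\to\infty}\ \sup_{v\in C}\Psi(u^k,v)\le0. \tag{4}
$$

It remains to restore feasibility on $Z_k$. Consider the graph on $[0,T)$ with edges $\{t,g(t)\}$, $g\in\mathcal G$, and let $d_k(t)$ be the graph distance from $t$ to $Z_k$. For $\nu\in(0,1)$ and $L\in\mathbb N$, put

$$
\vartheta_k:=(1-\nu)\min(1,d_k/L),\qquad \hat u^k:=u^\circ+\vartheta_k(u^k-u^\circ)\in U_{\rm ad}.
$$

The function $\vartheta_k$ vanishes on $Z_k$ and changes by at most $1/L$ along an edge. By (2), there is a constant $c$ independent of $k,\nu,L$ such that

$$
GS\hat u^k\le(1-\vartheta_k)GSu^\circ+\vartheta_kGSu^k+c/L\le\psi-\nu\rho+c/L .
$$

Fix $L\ge c/(\nu\rho)$. Then $\hat u^k\in C$.

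The set $\{d_k<L\}$ is covered by the images of $Z_k$ under finitely many fixed Lipschitz maps, so its measure tends to zero. Thus $\limsup_k\|\hat u^k-u^k\|\le\nu\operatorname{diam}U_{\rm ad}$. By convexity, $\ell_i(t,\cdot)$ has an integrable Lipschitz constant on each bounded set. Hence each $\mathcal J_i$ is uniformly continuous on $U_{\rm ad}$. Together with (4), this gives $\widehat V(\hat u^k)\le\varepsilon$ for small $\nu$ and large $k$. ∎

For constant speeds, approximate equilibria can be computed on meshes adapted to the travel times.

PROPOSITION 3.4. *Consider a tracking game with step function targets and constant speeds whose travel times generate a group of rank $r\ge2$. There are a constant $c$ and a sequence of mesh sizes $h\to0$ with the following property. Every equilibrium $u_h$ of the game restricted to controls that are constant on the cells $[kh,(k+1)h)\cap[0,T)$ satisfies $\widehat V(u_h)\le c\,h^{1/(r-1)}$.*

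*Proof.* Let $P_h$ denote averaging over cells. For $v\in U_{\rm ad}$, the discrete optimality conditions give $\langle P_hF(u_h),u_h-v\rangle=\langle F(u_h),u_h-P_hv\rangle\le0$. Hence

$$
\Psi(u_h,v)\le\langle F(u_h),u_h-v\rangle-\tfrac12\|u_h-v\|^2\le\tfrac12\|(I-P_h)F(u_h)\|^2 .
$$

By (2), $F(u)=f+\sum_\omega H_\omega\,u(\cdot+\omega)$, where $f$ and $H_\omega$ are step functions and $\omega$ runs through finitely many elements of the group.

Let $\omega_1>0,\omega_2,\dots,\omega_r$ be a basis of the group. By Dirichlet's approximation theorem, there are infinitely many $q\in\mathbb N$ for which every $q\omega_j/\omega_1$ is within $q^{-1/(r-1)}$ of an integer. For $h=\omega_1/q$, each of the shifts $\omega$ is within $O(h^{1+1/(r-1)})$ of $h\mathbb Z$. Since $u_h$ has $O(1/h)$ jumps, $F(u_h)$ agrees with a cellwise constant function outside a set of measure $O(h^{1/(r-1)})$. Both functions are uniformly bounded, and the estimate follows. ∎

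## 4. Nonexistence of equilibria.

A best response depends on earlier actions through the state equation and on later actions through its adjoint. Chains of dependence can therefore move back and forth in $[0,T)$ without ever closing.

### 4.1. A special case: Two pipes.

PROPOSITION 4.1. *The game in Example 2.4 has a Nash equilibrium if and only if $\tau_1/\tau_2$ is rational.*

*Proof.* The rational case follows from Theorem 3.2. In the irrational case, rescale time so that $T=1$, put $\alpha:=\tau_1$, and identify $[0,1)$ with $\mathbb R/\mathbb Z$.

Pointwise minimization shows that an equilibrium satisfies $p=1-w$ and $q=(1-3w)_+$. It also satisfies $w(t)=p(t-\tau_1)$ for $t\ge\tau_1$ and $w(t)=\frac12(p+q)(t+\tau_2)$ for $t<\tau_1$. Hence, almost everywhere on the circle,

$$
w(t)=r_0(w(t-\alpha))\ \text{ on }[\alpha,1),\qquad w(t)=r_1(w(t-\alpha))\ \text{ on }[0,\alpha), \tag{5}
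$$

where $r_0(s):=1-s$ and $r_1(s):=\max(1-2s,(1-s)/2)$. Both maps are decreasing involutions of $[0,1]$.

The set where $w\in\{0,1\}$ is rotation invariant, so by ergodicity it is null or of full measure. In the second case $w(t)=1-w(t-\alpha)$. Then $w$ is invariant under rotation by $2\alpha$, hence constant and equal to $1/2$, a contradiction. Thus $0<w<1$ a.e.

The map $g:=r_0\circ r_1$ is an increasing homeomorphism of $(0,1)$ with $g(s)>s$ and $g(1/4)=1/2$. Define $h(s):=2(s-r_1(s))$ on the $r_1$-invariant interval $[1/4,1/2]$, and extend $h$ to $(0,1)$ by $h\circ g=h+1$. Since $r_1\circ g=g^{-1}\circ r_1$, we have $h\circ r_1=-h$ and $h\circ r_0=1-h$. By (5), the real measurable function $\xi:=h\circ w$ satisfies $\xi(t)+\xi(t-\alpha)=\chi_{[\alpha,1)}(t)$. For small $\delta>0$, the difference $\Delta:=\xi-\xi(\cdot-\delta)$ therefore satisfies

$$
\Delta(t)+\Delta(t-\alpha)=\chi_{[\alpha,\alpha+\delta)}(t)-\chi_{[0,\delta)}(t). \tag{6}
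$$

Let $k$ be a large denominator of a continued fraction convergent of $\alpha$. Then $\operatorname{dist}(j\alpha,\mathbb Z)>1/(2k)$ for $0<j<k$. With $\delta:=1/(2k)$ and $n:=\lfloor(k-1)/2\rfloor$, the arcs $[0,\delta)+j\alpha$, $|j|\le n$, are disjoint.

For almost every $t\in[0,\delta)$, (6) gives $\Delta(t+\alpha)-\Delta(t-\alpha)=2$. It also shows that $|\Delta(t+j\alpha)|$ is independent of $j$ on each of the ranges $1\le j\le n$ and $-n\le j\le-1$. On one of these ranges it is at least $1$. Hence $|\{|\Delta|\ge1\}|\ge n\delta$, and $n\delta\to1/4$ as $k\to\infty$. But $\xi$ is measurable, so $\Delta\to0$ in measure as $\delta\to0$. This is a contradiction. ∎

### 4.2. From recursions to games.

We encode fixed point problems by combining gates, as in [9], with a player who imitates the other, as in [20].

Fix a finite list of speeds and put $\sigma_0:=\mathrm{id}$. A *gate* maps functions $w_1,\dots,w_k:[0,T)\to[0,1]$ to

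$$
t\mapsto\chi_{[0,T-\theta)}(t)\,\Pi\Big(f(t)+\sum_lc_l\,w_l(\sigma_{e_l}(t+\theta))\Big). \tag{7}
$$

Here $f$ is a step function, $c_l\in\mathbb R$, and $\theta$ is zero or the travel time of a constant speed in the list. A *circuit* is a self-map $\Phi$ of $L^2(0,T;[0,1]^d)$ computed by a finite sequence of gates. Each gate reads components of the argument and outputs of earlier gates, and the last $d$ gates produce $\Phi(w)$.

Gates can multiply by the characteristic function of an interval: take $f=-1$ outside it. They can shift by $\pm\tau$ for each available travel time $\tau$. Two layers of gates can also apply any continuous map $[0,1]^d\to[0,1]^{d'}$ pointwise, up to an arbitrarily small uniform error. Indeed, the functions $\xi\mapsto\Pi(k\cdot\xi+b)$ span a dense subspace of $C([0,1]^d)$ by Cybenko's theorem [7].

LEMMA 4.2. *For every circuit $\Phi$ there is a tracking game with $M=0$, speeds from the list, and step function targets that has the following properties. There is a constant $c$ such that, for every $u\in U_{\rm ad}$, the last $d$ components $w$ of $u_1$ satisfy*

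$$
\|w-\Phi(w)\|_{L^p}\le c\,\|u-\mathcal R(u)\|_{L^p},\qquad p\in\{2,\infty\}. \tag{8}
$$

*Moreover, $\mathcal R(u)=\Pi(u-D^{-1}F(u))$, where $D$ multiplies each component by a function with values in $\{1,2\}$.*

*Proof.* Each player has one scalar control for each gate. Each scalar control feeds one pipe of every speed in the list. We identify the argument of the circuit with the outputs of its last $d$ gates, so that all gates together define a self-map $\Theta$ of one player's control set.

For gate $j$, with data as in (7), put $g_j(t):=f(t-\theta_j)+\sum_lc_l\,w_l(\sigma_{e_l}(t))$, where the inputs $w_l$ are the corresponding components of $u_2$. Define

$$
\mathcal J_1:=\tfrac12\sum_j\|u_{1,j}(\cdot-\theta_j)-2g_j\|^2+\tfrac12\|u_1\|^2,\qquad \mathcal J_2:=\tfrac12\|u_2-2u_1\|^2+\tfrac12\|u_2\|^2 .
$$

This is a tracking game. The component $F_{1,j}(u)(t)$ equals $2(u_{1,j}(t)-g_j(t+\theta_j))$ for $t<T-\theta_j$ and $u_{1,j}(t)$ otherwise. Also $F_2(u)=2(u_2-u_1)$. Pointwise minimization gives $\mathcal R(u)=(\Theta(u_2),u_1)$ and the last assertion.

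Every gate is Lipschitz in $L^p$, so $\|u_1-\Theta(u_1)\|_{L^p}\le c'\|u-\mathcal R(u)\|_{L^p}$. By induction on $j$, the function $u_{1,j}$ differs from the output of gate $j$ in the evaluation of $\Phi(w)$ by at most a constant times $\|u_1-\Theta(u_1)\|_{L^p}$. For the last $d$ gates, this is (8). ∎

### 4.3. Nonexistence beyond the critical horizon.

The proof of Proposition 4.1 relies on exact identities between coefficients. To obtain an example that survives perturbation, we use Oliver's theorem [23]: a finite abelian group with at least three noncyclic Sylow subgroups acts smoothly on some closed disk without a common fixed point. This applies to $\mathbb Z_{30}\times\mathbb Z_{30}$, and the action admits an equivariant triangulation [17].

We thus obtain a contractible subcomplex $\Sigma$ of the standard simplex in some $\mathbb R^d$, together with permutation matrices $P_1,P_2$ that preserve $\Sigma$, satisfy

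$$
P_1P_2=P_2P_1,\qquad P_1^{30}=P_2^{30}=I,
$$

and have no common fixed point in $\Sigma$. Since $\Sigma$ is a compact contractible polyhedron, there is a continuous retraction $\varrho:[0,1]^d\to\Sigma$. Define $Q:\Sigma\to\Sigma$ by $Q(\xi):=(\xi_j^2/|\xi|^2)_j$.

LEMMA 4.3. *There is $\delta>0$ such that, if $\alpha,\beta>0$ and $\alpha/\beta\notin\mathbb Q$, no measurable $w:[0,\alpha+\beta)\to[0,1]^d$ satisfies*

$$
\begin{aligned}
|w(t)-P_1Q\varrho(w(t-\alpha))|&\le\delta\quad\text{a.e. on }[\alpha,\alpha+\beta),\\
|w(t)-P_2Q\varrho(w(t+\beta))|&\le\delta\quad\text{a.e. on }[0,\alpha).
\end{aligned} \tag{9}
$$

*Proof.* The map $\varrho$ is uniformly continuous and fixes $\Sigma$. Replacing $w$ by $\varrho\circ w$, we see that it suffices to find a $\delta$ that excludes $\Sigma$-valued solutions.

Put $E(\xi):=|\xi|^2$. This function is invariant under $P_1,P_2$ and is 2-Lipschitz on $\Sigma$. Hölder's inequality $(\sum\xi_j^2)^3\le(\sum\xi_j)^2\sum\xi_j^4$ gives $E(Q\xi)\ge E(\xi)$. Equality holds only at the barycenters of faces. These points are fixed by $Q$, and $E$ takes values of the form $1/k$ there.

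Choose $r>0$ such that distinct barycenters are more than $3r$ apart. Choose $r'\le r$ such that $Q$ maps the $r'$-neighborhood of each barycenter into its $r$-neighborhood. By compactness, there is $\mu>0$ with $E(Q\xi)-E(\xi)\ge2\mu$ outside the open $r'$-neighborhoods.

Next, choose finitely many levels $c$, none of the form $1/k$, that cut $[0,1]$ into intervals of length at most $\mu$. For each level, $Q$ maps the compact set $\{E\ge c\}$ into $\{E>c\}$. Take $\delta\le r$ so small that $2\delta<\mu$ and $E\circ Q\ge c+2\delta$ on $\{E\ge c\}$ for every level $c$.

Suppose that (9) holds. Let $R(t):=t-\alpha\bmod(\alpha+\beta)$, which is an ergodic rotation. Then $E(w(Rt))\ge c$ implies $E(w(t))\ge c$ for almost every $t$. Each set $\{E\circ w\ge c\}$ is therefore null or of full measure, so $E\circ w$ takes almost all its values in one interval of length $\mu$. Consequently,

$$
E(Qw(Rt))-E(w(Rt))\le2\delta+\mu<2\mu\quad\text{a.e.}
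$$

Thus $w(t)$ lies within $r'$ of a unique barycenter $\bar w(t)$. By (9) and the choice of $r$,

$$
\bar w(t+\alpha)=P_1\bar w(t)\ \text{ a.e. on }[0,\beta),\qquad \bar w(t-\beta)=P_2\bar w(t)\ \text{ a.e. on }[\beta,\alpha+\beta). \tag{10}
$$

Extend $\bar w$ to $\mathbb R$ by $\bar w(t+j\alpha-k\beta):=P_1^jP_2^k\bar w(t)$ for $j,k\in\mathbb Z$. To check consistency, suppose that $t$ and $t':=t+j\alpha-k\beta$ both lie in $[0,\alpha+\beta)$. Exchanging them if necessary, assume $j+k\ge0$. Then $t'=R^{-(j+k)}t$. Since $\alpha/\beta$ is irrational, this orbit segment consists of exactly $j$ steps $+\alpha$ and $k$ steps $-\beta$. Hence (10) and commutativity give consistency almost everywhere.

The extension is measurable and has the incommensurate periods $30\alpha$ and $30\beta$, so it is constant a.e. Its value is fixed by $P_1$ and $P_2$, a contradiction. ∎

THEOREM 4.4 (sharpness of the critical horizon). *If $T>T^*(\mathcal T)$, then there is a tracking game with travel times in $\mathcal T$ and step function targets that has no Nash equilibrium. This remains true after all sufficiently small perturbations of the matrices $M,B,K_i$ and of the targets in $L^\infty$.*

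*Proof.* Take $\alpha,\beta$ from Lemma 2.5 and $\delta$ from Lemma 4.3. For $j=1,2$, let $H_j$ be a two-layer approximation of $P_jQ\varrho$ with uniform error at most $\delta/2$. By part 3 of Lemma 2.5, the map

$$
\Phi(w):=\chi_{[\alpha,\alpha+\beta)}\,H_1(w(\cdot-\alpha))+\chi_{[0,\alpha)}\,H_2(w(\cdot+\beta))
$$

is a circuit that uses only travel times in $\mathcal T$. Lemma 4.3 gives $\|w-\Phi(w)\|_{L^\infty}\ge\delta/2$ for all $w$. For the game of Lemma 4.2, there is thus $\delta_1>0$ with $\|u-\mathcal R(u)\|_{L^\infty}\ge\delta_1$ on $U_{\rm ad}$.

By (2), a sufficiently small perturbation replaces $F$ by a map $\tilde F$ with $\|\tilde F(u)-F(u)\|_{L^\infty}<\delta_1$ on $U_{\rm ad}$. An equilibrium of the perturbed game would satisfy the pointwise optimality condition $u=\Pi(u-D^{-1}\tilde F(u))$. This would give $\|u-\mathcal R(u)\|_{L^\infty}<\delta_1$, which is impossible. ∎

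### 4.4. Nonexistence of approximate equilibria.

We now construct a circuit that copies the oscillations of its argument to a finer scale and amplifies them. The amplification is modeled on expander codes [1] and on Dinur's gap amplification [10]. Put $\eta:=10^{-3}$ and $\rho:=\eta/16$.

**Expanding maps.** Bourgain and Yehudayoff [3] constructed $\kappa>0$ and finitely many increasing Möbius maps between subintervals of $(0,1)$ with the following property. For every measurable $A\subset(0,1)$ with $|A|\le1/2$, the union of the images of $A$ has measure at least $(1+\kappa)|A|$. See also [4, Corollary G].

Add the identity to this family, iterate it, and take inverses. We obtain increasing maps $\varphi_j:I_j\to(0,1)$ on intervals $I_j\subset(0,1)$, $j=1,\dots,J$, such that

$$
\Big|\bigcup_j\varphi_j^{-1}(A)\Big|\ge\min\big(2400|A|,\tfrac12\big)\quad\text{for all measurable }A\subset(0,1). \tag{11}
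$$

Each $\varphi_j$ is smooth with positive derivative on $\overline{I_j}$. Put $\omega:=\max_j\sup 1/\varphi_j'$ and $Xw:=(\chi_{I_j}\,w\circ\varphi_j)_{j=1}^J$.

**A code.** There are two-layer maps $H_0,\dots,H_{\nu-1}:[0,1]^J\to[0,1]$, a quarter of them identically $0$ and a quarter identically $1$, such that

$$
\frac1\nu\sum_l|H_l(\xi)-H_l(\xi')|\ge\frac1{32}\quad\text{whenever }|\xi-\xi'|_\infty\ge\rho . \tag{12}
$$

To see this, take an integer $p\ge2/\rho$. For $\rho\le|s|\le1$ we have

$$
\Big|\frac1p\sum_{k=0}^{p-1}e^{\mathrm i\pi ks}\Big|\le\frac1{p|\sin(\pi s/2)|}\le\frac12 .
$$

If $|\xi-\xi'|_\infty\ge\rho$, the mean of $|e^{\mathrm i\pi k\cdot\xi}-e^{\mathrm i\pi k\cdot\xi'}|^2$ over $k\in\{0,\dots,p-1\}^J$ is therefore at least $1$. The $2p^J$ functions $\frac12(1+\cos\pi k\cdot\xi)$ and $\frac12(1+\sin\pi k\cdot\xi)$ then have mean squared difference, and hence mean absolute difference, at least $1/8$. Approximate each within $1/32$, and add $p^J$ copies of each of the constants $0$ and $1$. This gives (12) with $\nu=4p^J$.

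**The map.** Choose a multiple $L$ of $\nu$ so large that $4\omega(J+1)/L\le\eta$, and that $\sup\varphi_j'\le2\inf\varphi_j'$ on every subinterval of $I_j$ of length at most $\omega/L$. For $k=0,\dots,L^2-1$, define

$$
\Phi(w)(t):=H_{k\bmod\nu}\big((Xw)(L^2t-k)\big)\quad\text{if }k<L^2t<k+1. \tag{13}
$$

LEMMA 4.5. *Every measurable $w:(0,1)\to[0,1]$ satisfies $\|w-\Phi(w)\|_{L^1(0,1)}>\eta/4$.*

*Proof.* Let $\mathcal D_n$ be the partition of $(0,1)$ into $L^n$ equal open cells, up to endpoints, and put

$$
\operatorname{osc}_n(w):=\sum_{I\in\mathcal D_n}L^n\int_I\int_I|w(t)-w(t')|\,dt\,dt' .
$$

This seminorm is bounded by $2\|w\|_{L^1}$ and vanishes on cellwise constant functions. By density of the continuous functions, $\operatorname{osc}_n(w)\to0$ as $n\to\infty$.

On each cell of $\mathcal D_1$, the function $\Phi(w)$ equals $0$ on a quarter of the cell and $1$ on another quarter. Hence

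$$
\operatorname{osc}_1(\Phi(w))\ge1/8. \tag{14}
$$

We claim that, for every $n\ge0$,

$$
\operatorname{osc}_{n+2}(\Phi(w))\le\eta\quad\Longrightarrow\quad\operatorname{osc}_{n+1}(w)\le\eta/2. \tag{15}
$$

By (13), $\operatorname{osc}_{n+2}(\Phi(w))=\nu^{-1}\sum_l\operatorname{osc}_n(H_l(Xw))$. The hypothesis of (15) and (12) therefore give

$$
\sum_{I\in\mathcal D_n}L^n\,\big|\{(t,t')\in I^2\mid |Xw(t)-Xw(t')|_\infty\ge\rho\}\big|\le32\eta .
$$

By Fubini's theorem, there are points $t_I\in I$ for which

$$
E:=\bigcup_{I\in\mathcal D_n}\{t\in I\mid|Xw(t)-Xw(t_I)|_\infty\ge\rho\}
$$

has measure at most $32\eta$.

Let $E^*$ be the union of all open intervals in which $E$ has density at least $1/4$. A finite family of intervals has a subfamily with the same union and overlap at most two, so $|E^*|\le8|E|$. Let $Z$ be the set of points within $\omega L^{-n-1}$ of an endpoint of some $I_j$ or of some cell of $\mathcal D_n$. Then

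$$
|Z|\le2\omega L^{-n-1}(L^n+1+2J)\le\eta .
$$

Let $\bar w$ equal a median of $w$ on each cell of $\mathcal D_{n+1}$, and put $A:=\{|w-\bar w|>2\rho\}$. We show that

$$
\bigcup_j\varphi_j^{-1}(A)\subset E\cup E^*\cup Z. \tag{16}
$$

Suppose that $t\notin E\cup Z$ and $\varphi_j(t)\in A\cap P$ with $P\in\mathcal D_{n+1}$. The interval of radius $\omega L^{-n-1}$ around $t$ lies in $I_j$ and in a single cell $I\in\mathcal D_n$, and its image under $\varphi_j$ covers $P$. So $P':=\varphi_j^{-1}(P)$ is a subinterval of $I$ that is mapped onto $P$ and has length at most $\omega/L$.

By the median property, $w$ differs from $w(\varphi_j(t))$ by more than $2\rho$ on at least half of $P$. By the choice of $L$, the preimage of this part of $P$ fills at least a quarter of $P'$. The preimage lies in $E$, since $t\notin E$ and any two values of $Xw$ on $I\setminus E$ differ by less than $2\rho$. Thus $t\in E^*$, which proves (16).

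The right-hand side of (16) has measure at most $289\eta<1/2$. By (11), $|A|\le289\eta/2400\le\eta/8$. Therefore

$$
\operatorname{osc}_{n+1}(w)\le2\|w-\bar w\|_{L^1}\le4\rho+2|A|\le\eta/2,
$$

and (15) is proved.

Finally, suppose that $\|w-\Phi(w)\|_{L^1}\le\eta/4$. Then $\operatorname{osc}_n(\Phi(w))\le\operatorname{osc}_n(w)+\eta/2$ for all $n$. By (15), $\operatorname{osc}_{n+2}(w)\le\eta/2$ implies $\operatorname{osc}_{n+1}(w)\le\eta/2$. The first of these inequalities holds for large $n$, so downward induction yields $\operatorname{osc}_1(w)\le\eta/2$. Hence $\operatorname{osc}_1(\Phi(w))\le\eta$, contrary to (14). ∎

THEOREM 4.6 (a positive Nikaido–Isoda gap). *Let $0<\tau<T$, $k\in\mathbb N$, and $\epsilon>0$. There is a tracking game with $C^\infty$ targets and $C^\infty$ speeds satisfying $\|\lambda_e-1/\tau\|_{C^k}\le\epsilon$ for which*

$$
\inf_{u\in U_{\rm ad}}\widehat V(u)>0 .
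$$

*This remains true after all sufficiently small perturbations of $M,B,K_i$ and of the targets in $L^2$. The network and the lower bound depend on $\tau,T,k,\epsilon$.*

*Proof.* After rescaling time and adjusting $\epsilon$, we may assume that $\tau\ge3$ and $T\ge\tau+1$. We show that (13), extended by zero, is a circuit. All gates will have $\theta=\tau$ and will read their inputs through pipes. If these pipes have speed $1/\tau$, the gate acts pointwise on $(0,1)$.

Let $\varphi$ be a smooth increasing diffeomorphism of $\mathbb R$ that is the identity outside $(-1,2)$, and put $\lambda(t):=\varphi'(t-\tau)/\tau$. For $s\in(0,1)$ we have $\varphi(s)-\tau\le-1$, and hence

$$
\int_{\varphi(s)}^{s+\tau}\lambda=\frac{\varphi(s)-\varphi(\varphi(s)-\tau)}{\tau}=1 .
$$

The entry time map of this pipe thus satisfies $\sigma(s+\tau)=\varphi(s)$. Therefore $w\mapsto\chi_{(0,1)}\,w\circ\varphi$ is a gate.

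The maps $\varphi_j$ and the affine maps in (13) send subintervals of $(0,1)$ into $(0,1)$. Each extends to a diffeomorphism $\varphi$ of the above kind. To keep the speeds near $1/\tau$, put $\varphi^{[s]}:=(1-s)\,\mathrm{id}+s\varphi$ and write $\varphi$ as the composition of the maps

$$
\varphi^{[l/n]}\circ\big(\varphi^{[(l-1)/n]}\big)^{-1},\qquad l=1,\dots,n.
$$

For large $n$, these factors are as close to the identity in $C^{k+1}$ as we wish. By convexity, all intermediate images of the relevant subinterval stay in $(0,1)$. Using one gate for each factor, we see that $\Phi$ is a circuit with admissible speeds.

Lemmas 4.2 and 4.5, together with (3), now give a game with step function targets and $\inf\widehat V>0$. Small perturbations of the matrices, and of the targets in $L^2$, change $\Psi$ by a uniformly small amount on $U_{\rm ad}\times U_{\rm ad}$. This proves the stability assertion and allows us to replace the targets by smooth ones. ∎

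*Remark* 4.7. The objectives of a tracking game are convex and continuous in the whole vector $u$, hence weakly lower semicontinuous. That property is thus no substitute for the complete continuity in [16, Assumption 2.1]. Likewise, a hypothesis such as [2, Assumption 3.1(a)] has to be supplemented by a condition on how the objectives couple the players.

## 5. Applications.

### 5.1. Regularized models.

Adding viscosity to (1), with a Neumann condition at the outlet, makes the inflow-to-outflow map of each pipe compact. So does any linear discretization of finite rank. In the game of Theorem 4.6, such a change creates equilibria that stay a fixed amount away from being equilibria of the transport model.

COROLLARY 5.1. *Consider the game constructed in the proof of Theorem 4.6. There is $\delta>0$ with the following property. If the inflow-to-outflow maps of the pipes are replaced by arbitrary compact linear operators on $L^2(0,T)$, then the resulting game has a Nash equilibrium, and every such equilibrium $u$ satisfies $\widehat V(u)\ge\delta$ in the original game.*

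*Proof.* Player 1 observes $u_2$ only through outflows. By strong convexity, the best response of player 1 is a Lipschitz function of these outflows, and hence a continuous compact function of $u_2$. The best response of player 2 is Lipschitz in $u_1$. Schauder's theorem, applied to the composition, gives an equilibrium. The lower bound is Theorem 4.6. ∎

For the games of Theorem 4.4, and for Example 2.4 with an irrational ratio, Proposition 3.4 does produce discrete equilibria with $\widehat V(u_h)\to0$. However, $\widehat V$ is norm continuous and has no zero on $U_{\rm ad}$. No sequence with vanishing gap therefore has a strongly convergent subsequence, and its total variation must tend to infinity.

### 5.2. Mixed strategies.

COROLLARY 5.2. *The games of Theorem 4.4, and Example 2.4 with an irrational ratio, have no equilibrium in mixed strategies. In the game of Theorem 4.6, the sum of the players' maximal expected gains from deviation is at least $\inf\widehat V>0$ for every pair of mixed strategies.*

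*Proof.* Let $u_1,u_2$ be independent random admissible controls with means $\bar u_1,\bar u_2$. By Jensen's inequality, $\mathbb E\mathcal J_i(u)\ge\mathbb E\mathcal J_i(\bar u_i,u_{-i})$. The difference $\mathcal J_i(\bar u_i,u_{-i})-\mathcal J_i(v_i,u_{-i})$ is affine in $u_{-i}$. Hence

$$
\mathbb E\mathcal J_i(u)-\mathbb E\mathcal J_i(v_i,u_{-i})\ge\mathcal J_i(\bar u)-\mathcal J_i(v_i,\bar u_{-i}).
$$

Maximizing over $v_i$ and summing over $i$ shows that the total gain is at least $\widehat V(\bar u)$. ∎
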